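\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rema}{Remark}[section]
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cE{{\mathcal E}}
\def\sH{{\mathsf H}}
\def\one{{\mathbf 1}}
\def\diag{{\rm diag}}
\def\capa{{\rm cap}}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{On the height and the exit times for a mean-field birth-and-death process with lifetimes of finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{14cm}
{\bf Abstract}: We consider $d$ groups of $N$ on-off sources. Idle sources are activated at rates given by a smooth mean-field energy. The active periods have arbitrary laws with finite variance, so the numbers of active sources need not form a Markov chain. We assume that the critical points of the free energy are non-degenerate. We construct one explicit reversible Markov chain which has the same capacities and stationary mean hitting times, up to a factor $1+o(1)$ as $N\to\infty$, uniformly over all sets whose boundaries stay away from the critical points. It is the exponential model with its rates changed near the saddles only. This gives sharp asymptotics for the tail of the height of a busy period, away from finitely many critical levels. For a well with one minimum, whose rim has only separating saddles as critical points, we prove that the exit time is asymptotically exponential and obeys an Eyring--Kramers formula with a prefactor of Grote--Hynes type.
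\end{minipage}\end{center}

\section{Introduction and statement of the results}

In the model of Anick, Mitra and Sondhi \cite{AMS}, each of $N$ independent sources is switched on at rate $\rho\mu$ and off at rate $\mu$. The number of active sources is a birth-and-death process. Its maximum $H_N$ over a busy period is called the {\it height}. Videla found the law and the asymptotic mean of $H_N$, and Wang, Wu and Zhu studied its fluctuations.

\begin{thm}[\cite{V,WWZ}]\label{thA}
For this model,
\begin{equation}\label{1.1}
\P(H_N\geq k)=\Big(\sum_{n=0}^{k-1}\rho^{-n}\binom{N-1}{n}^{-1}\Big)^{-1},\qquad 1\leq k\leq N.
\end{equation}
Moreover $H_N/N\to f(\rho)$ in probability and ${\rm Var}(H_N)/N\to f(\rho)^2/\rho$. Here $f(\rho)=1$ for $\rho\geq1$, and otherwise $f(\rho)$ is the root in $(0,1)$ of $x^x(1-x)^{1-x}=\rho^x$.
\end{thm}

Formula (\ref{1.1}) is the rule for resistances in series, and it rests on the Markov property. The stationary distribution does not: it is {\it insensitive}, which means that it depends on the active periods only through their mean. This remains true for interacting sources of several kinds \cite{K,Z}. We ask what replaces (\ref{1.1}), and more generally the electrical description of hitting problems, for such systems.

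Fix $d\geq1$ and $U\in C^3(\R^d)$. There are $d$ groups of $N$ sources, and $X_t\in E=\{0,\ldots,N\}^d$ counts the active ones. In state $n$, a source of group $i$ is activated (a {\it birth}) at rate
$$b_i(n)=\mu_i(N-n_i)\exp\Big\{-N\Big[U\Big(\frac{n+e_i}{N}\Big)-U\Big(\frac nN\Big)\Big]\Big\}.$$
It becomes idle again (a {\it death}) after an independent {\it lifetime} $S_i>0$, whose law $F_i$ has mean $1/\mu_i$ and does not depend on $N$. Let $R_i$ have the residual lifetime law $G_i(dr)=\mu_i\P(S_i>r)dr$. Under $\P_n$ we have $X_0=n$, and the remaining lifetimes at time $0$ are independent with laws $G_i$. The process is stationary if $n$ is drawn from
$$\pi_N(n)\propto e^{-NU(n/N)}\prod_i\binom{N}{n_i}.$$
The model of Theorem \ref{thA} has $d=1$, $U(x)=-x\log\rho$ and exponential lifetimes. The free energy on $[0,1]^d$ is
$$V(x)=U(x)+\sum_i\big[x_i\log x_i+(1-x_i)\log(1-x_i)\big].$$
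Throughout the paper we assume the following.
\begin{itemize}
\item[(A)] $\E S_i^2<\infty$ for all $i$, and the Hessian $V''(z)$ is invertible at each critical point $z$ of $V$.
\end{itemize}
No density is required, and constant lifetimes are allowed. There are finitely many critical points, all in the open cube. The {\it index} of $z$ is the number of negative eigenvalues of $V''(z)$. A {\it saddle} is a critical point of index one.

For a critical point $z$, put
$$M_z(\lambda)=V''(z)+\diag\Big(\frac1{z_i}\Big(\frac{1}{\E e^{-\lambda R_i}}-1\Big)\Big).$$
If $z$ is a saddle, then $\det M_z$ has a unique positive zero $\lambda_z$ (Lemma \ref{l7}), and we set
\begin{equation}\label{1.2}
\theta_i^z=\frac{1-\E e^{-\lambda_zS_i}}{1-\E e^{-\lambda_zR_i}}.
\end{equation}
Write $|x|=\sum_i|x_i|$ and $O_z(\eta)=\{n\in E:|n/N-z|\leq\eta\}$. Fix any $\delta>0$ so small that the closed balls of radius $3\delta$ around the critical points are disjoint and lie in the open cube. Let $\theta_i(n)=\theta_i^z$ if $n\in O_z(\delta)$ for a saddle $z$, and $\theta_i(n)=1$ otherwise. Let $\tilde X$ be the Markov chain on $E$ with rates
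$$n\to n+e_i:\ \ \theta_i(n)b_i(n),\qquad\qquad n+e_i\to n:\ \ \theta_i(n)\mu_i(n_i+1).$$
It is reversible for $\pi_N$. Quantities which refer to $\tilde X$ carry a tilde.

The height $H_N$ is now the maximum of $|X_t|$ between a birth in the empty system and the next return to $0$. Our first result is the replacement for (\ref{1.1}).

\begin{thm}\label{th1}
Assume {\rm(A)}. As $N\to\infty$,
$$\P(H_N\geq k)=(1+o(1))\,\P(\tilde H_N\geq k),$$
uniformly over $1\leq k\leq dN$ such that $\big|k/N-|z|\big|>3\delta$ for all critical points $z$. For $d=1$ and these $k$,
\begin{equation}\label{1.3}
\P(H_N\geq k)=(1+o(1))\Big(\sum_{n=0}^{k-1}\frac{1}{\theta_1(n)}\prod_{j=1}^n\frac{\mu_1j}{b_1(j)}\Big)^{-1}.
\end{equation}
\end{thm}

The same chain describes other hitting problems. Call a function on $E$ {\it admissible} if it is constant on $O_z(3\delta)$ for each critical point $z$. Call a set admissible if its indicator is. Outside these balls it may be arbitrary. Let $T_B=\inf\{t\geq0:X_t\in B\}$. For disjoint non-empty sets $A,B$, let $\capa(A,B)$ be the stationary rate of those jumps out of $A$ after which $X$ is in $B$ before it is again in $A$. For $\tilde X$ this is the usual capacity, or effective conductance.

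\begin{thm}\label{th2}
Assume {\rm(A)} and let $N\to\infty$.

{\rm(i)} Uniformly over disjoint non-empty admissible sets $A,B$,
$$\capa(A,B)=(1+o(1))\,\widetilde{\capa}(A,B).$$

{\rm(ii)} Let $\kappa_N\downarrow0$. Uniformly over admissible sets $B$ (possibly empty), admissible functions $g$, and $0<\kappa\leq\kappa_N$,
$$\E_{\pi_N}\Big[g(X_0)\int_0^{T_B}e^{-\kappa t}g(X_t)dt\Big]=(1+o(1))\,\E_{\pi_N}\Big[g(\tilde X_0)\int_0^{\tilde T_B}e^{-\kappa t}g(\tilde X_t)dt\Big].$$
In particular $\E_{\pi_N}T_B=(1+o(1))\E_{\pi_N}\tilde T_B$, uniformly over non-empty admissible $B$.
\end{thm}

Finally, we compute the exit time from a well. Put ${\mathcal J}(x)=|\det V''(x)|\prod_ix_i(1-x_i)$.

\begin{thm}\label{th3}
Assume {\rm(A)}. Let $W$ be a connected component of $\{x\in[0,1]^d:V(x)<V^*\}$ which contains exactly one local minimum $x_0$. Suppose that the set $Z$ of critical points on $\partial W$ is non-empty and consists of saddles, each of which also lies on the boundary of another component. Let $\varepsilon>0$ be small enough, and let $T_N$ be the first time at which ${\rm dist}(X_t/N,W)\geq\varepsilon$. If $n_N/N\to x\in W$, then
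\begin{equation}\label{1.4}
\frac1{\E_{n_N}T_N}=(1+o(1))\sum_{z\in Z}\frac{\lambda_z}{2\pi}\sqrt{\frac{{\mathcal J}(x_0)}{{\mathcal J}(z)}}\;e^{-N(V^*-V(x_0))}.
\end{equation}
Under $\P_{n_N}$, the ratio $T_N/\E_{n_N}T_N$ converges in law to a standard exponential variable.
\end{thm}

\begin{rema}\rm
If $V$ has no saddle, for instance if $U$ is convex, then $\tilde X$ is the exponential model, and the quantities in Theorems \ref{th1} and \ref{th2} are asymptotically insensitive. A saddle destroys this. For the Curie--Weiss model, take $d=\mu_1=1$ and $U(x)=-2J(x-\frac12)^2$ with $J>1$. Then $\lambda_{1/2}=2J-2$ for exponential lifetimes, while for constant lifetimes $\lambda_{1/2}$ solves $\lambda/(1-e^{-\lambda})=2J-1$. For $J$ near $1$, constant lifetimes almost halve the mean exit time.
\end{rema}

\begin{rema}\rm
The closest earlier results for general lifetimes concern extinction. Ball, Britton and Neal \cite{BBN} found the asymptotic mean extinction time of the SIS epidemic, and Ball and Clancy \cite{BC} treated multitype processes. There the bottleneck is the empty state, where regeneration and a branching approximation are available. Vilk and Assaf \cite{VA} used WKB approximations for the escape exponent in a different non-Markovian model. We know of no earlier sharp result for passage across an interior saddle with general lifetime laws.

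For Markov chains, formulas like (\ref{1.4}) are due to Bovier, Eckhoff, Gayrard and Klein \cite{BEGK} in the reversible case (see also \cite{BH}), and to Landim and Seo \cite{LS} for a class of non-reversible walks. The principle that memory enters an escape rate through the growth rate of the unstable mode goes back to Grote and Hynes \cite{GH}, who studied the generalized Langevin equation.
\end{rema}

The proof compares two averages of the effect of one extra source on a harmonic function. Averaging its lifetime over $F_i$ gives the current along an edge of $E$. Averaging over $G_i$ gives the potential difference. We show that the two are asymptotically proportional, with ratio $\theta_i$. Differentiating the dynamics in this way is a non-Markovian version of the intertwining relations for birth-and-death chains \cite{CJ}.

\section{Proofs}

We first fix notation. The number $N$ is large. Positive constants $C,c$ may depend on the model, on $\delta$ and on parameters declared fixed, but not on $N,A,B,g,\kappa$. Put $\Omega_\eta=E\setminus\bigcup_zO_z(\eta)$, the union being over all critical points. On $E^i=\{n\in E:n_i<N\}$ put $\nabla_if(n)=f(n+e_i)-f(n)$. There $c\leq b_i\leq CN$, and
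\begin{equation}\label{db}
\pi_N(n)b_i(n)=\mu_i(n_i+1)\pi_N(n+e_i).
\end{equation}
With $\beta_j(x)=\mu_j(1-x_j)e^{-\partial_jU(x)}$, we have
$$b_j(n)=N\beta_j(n/N)+O(1),\qquad\nabla_ib_j(n)=\partial_i\beta_j(n/N)+O(1/N).$$
In the open cube $\beta_j(x)=\mu_jx_je^{-\partial_jV(x)}$. Hence the critical points are the only points of the closed cube at which $\beta_j(x)=\mu_jx_j$ for all $j$. At such a point $z$ we write $\sH=V''(z)$ and $a_j=\mu_jz_j$, so that
\begin{equation}\label{jac}
\partial_i\beta_j(z)=\mu_i\one_{\{i=j\}}-a_j\sH_{ij}.
\end{equation}

A configuration $\omega$ lists the groups and the remaining lifetimes of the active sources. The process $(\omega_t)$ is Markov. We write $\omega^{i,r}$ for $\omega$ with an extra source of group $i$ and remaining lifetime $r$. Functions on $E$ are regarded as functions of $\omega$. For a function $w$ of $\omega$, put $\bar w(n)=\E_nw(\omega_0)$.

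Let $\hat\pi$ be the law of $\omega_0$ under $\P_{\pi_N}$, and let $\nu_i=b_i\hat\pi$. We use $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for $L^2(\hat\pi)$, and $\langle\cdot,\cdot\rangle_i$, $\|\cdot\|_i$ for $L^2(\nu_i)$.

{\it System $i$} is the system on $E^i$ with birth rates $b_j(n+e_i)$. It describes the other sources while one source of group $i$ is kept active. We write $\P^i,\E^i$ for it, and $P^i_t$ for its semigroup. The symbol $\E^i_*$ means that $\omega_0$ is integrated against $\nu_i$.

The first lemma is a form of classical insensitivity \cite{K,Z}.

\begin{lemma}\label{l1}
The measure $\hat\pi$ is stationary for the original system, and $\nu_i$ is stationary for system $i$. When a stationary path $(\omega_s)$ is read backwards, the deaths of group $j$ have intensity $b_j(X_s)$ in the original system, and $b_j(X_s+e_i)$ in system $i$. Here $X_s$ is the state just after the death.
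\end{lemma}

{\it Proof.} Give the initial sources ages as well, using the stationary joint law of age and remaining lifetime. Represent each active period which meets $[0,t]$ by an interval. Compare with the Poisson process of intervals $[s,s+r)$ of intensity $\mu_jds\,F_j(dr)$ in group $j$, which is invariant under the reflection $s\mapsto t-s$.

Put $\Phi(n)=\pi_N(n)\prod_jn_j!$. By (\ref{db}), the density of our process vanishes on paths leaving $E$, and is otherwise proportional to $\exp\{-\int_0^t\sum_jb_j(X_s)ds\}$ times
$$\Phi(X_0)\prod_{\rm births}\frac{\Phi(X_s)}{\Phi(X_{s-})}=\Phi(X_t)\prod_{\rm deaths}\frac{\Phi(X_{s-})}{\Phi(X_s)}.$$
So our process is also invariant under the reflection. The reflection exchanges births with deaths and ages with remaining lifetimes, which gives the claims. For system $i$, use $\Phi(\cdot+e_i)$. \QED

In particular $P^i_t$ is a contraction of $L^2(\nu_i)$. In the stationary original system, the configurations just before the births of group $j$ have intensity measure $\nu_j$ per unit time, and so do those just after its deaths.

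\begin{lemma}\label{l2}
{\rm(a)} There is $C_0$ such that, for fixed $t,\epsilon>0$, every critical point $z$ and all $n\in E^i$,
$$\P^i_n\Big(\sup_{s\leq t}|X_s/N-z|>e^{C_0t}(|n/N-z|+\epsilon)\Big)\leq Ce^{-cN}.$$
{\rm(b)} For fixed $t_0,\eta>0$, all $t\geq t_0$ and all $w\in L^2(\nu_i)$,
$$\big\|\one_{\Omega_\eta}\overline{P^i_tw}\big\|_i\leq Ce^{-cN}\|w\|_i.$$
\end{lemma}

{\it Proof.} Let $Y_j^+(s)$ and $Y_j^-(s)$ count the births and deaths of group $j$ in $(0,s]$. Put $b_j'(u)=b_j(X_u+e_i)$. For fixed $t,\epsilon'$, with $\P^i_n$-probability at least $1-Ce^{-cN}$, we have for all $j$ and $s\leq t$
\begin{equation}\label{fluid}
\Big|Y_j^+(s)-\int_0^sb_j'(u)du\Big|+\Big|Y_j^-(s)-n_jG_j(s)-\int_0^sb_j'(u)F_j(s-u)du\Big|\leq\epsilon'N.
\end{equation}
Indeed, for a single $s$ the differences are made of a centered binomial variable and compensated counting processes of intensity at most $CN$. A finite grid of times suffices, because $Y_j^\pm$ are monotone and the subtracted terms are $CN$-Lipschitz in $s$.

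(a) On this event, the $j$th coordinate of $X_s$ is within $\epsilon'N$ of
$$n_j(1-G_j(s))+\int_0^sb_j'(u)(1-F_j(s-u))du.$$
Subtract $Nz_j=Nz_j(1-G_j(s))+N\beta_j(z)\int_0^s(1-F_j(s-u))du$ and apply Gronwall's inequality.

(b) For $n\in\Omega_\eta$ and $x=n/N$, we have $\max_j|\mu_jx_j-\beta_j(x)|\geq3c_1$ for some $c_1>0$. On the event (\ref{fluid}),
$$Y_j^-(s)-\int_0^sb_j'(u)du=Ns(\mu_jx_j-\beta_j(x))+O\big(Ns(s+F_j(s))+\epsilon'N+1\big).$$
Choose first $s\leq t_0$ and then $\epsilon'$ small. The event
$${\mathcal A}=\Big\{\max_j\Big|Y_j^-(s)-\int_0^sb_j'(u)du\Big|\leq c_1Ns\Big\}$$
then has $\P_n^i({\mathcal A})\leq Ce^{-cN}$ for $n\in\Omega_\eta$. By Lemma \ref{l1}, the same differences are martingale increments in reversed time. So in the stationary system, ${\mathcal A}^c$ has conditional probability at most $Ce^{-cN}$ given $\omega_s$. Now
$$\big(\E^i_nw(\omega_s)\big)^2\leq2\,\P^i_n({\mathcal A})\,\E^i_n[w(\omega_s)^2]+2\,\E^i_n[w(\omega_s)^2;{\mathcal A}^c].$$
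Summing over $n\in\Omega_\eta$ with weights $\pi_Nb_i$ proves (b) for $t=s$. For larger $t$, apply this to $P^i_{t-s}w$. \QED

We treat both parts of Theorem \ref{th2} together. In case (i), let $K=A\cup B$, $\varphi=\one_B$, $g=0$ and $\kappa=0$. In case (ii), let $K=B$ and $\varphi=0$. In both cases
$$h(\omega)=\E_\omega\Big[\varphi(X_{T_K})\one_{\{T_K<\infty\}}+\int_0^{T_K}e^{-\kappa s}g(X_s)ds\Big]$$
is bounded. Let $\tilde h$ be the corresponding function for $\tilde X$, whose generator is $\tilde L$. For functions on $E$ put
$$\cE_\kappa(f,f')=\sum_i\langle\theta_i\nabla_if,\nabla_if'\rangle_i+\kappa\langle f,f'\rangle,\qquad\cE_\kappa(f)=\cE_\kappa(f,f).$$
Since $(\kappa-\tilde L)\tilde h=g$ outside $K$,
\begin{equation}\label{weak}
\cE_\kappa(\tilde h,f)=\langle g,f\rangle\qquad\text{if }f=0\text{ on }K.
\end{equation}
For configurations with counts in $E^i$, and $r>0$, define
$$v^i_r(\omega)=h(\omega^{i,r})-h(\omega),\qquad\psi^i=\int v_r^i\,F_i(dr),\qquad v_0^i=\one_{\{X+e_i\in K\}}\psi^i.$$
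Thus
\begin{equation}\label{two}
\bar\psi^i=\int\bar v_r^i\,F_i(dr),\qquad\nabla_i\bar h=\int\bar v^i_r\,G_i(dr).
\end{equation}
Errors will be measured by the number $\sigma\geq0$ given by
$$\sigma^2=\cE_\kappa(\tilde h)+\kappa\|h\|^2+\sum_i\int\|v_r^i\|_i^2\,F_i(dr).$$

Almost surely, all paths used below have one jump at a time. Condition on the first birth in the definition of $h$. This shows that along any such path, whatever the birth rates that produced it, the following holds.
\begin{itemize}
\item[(P)] Between jumps, $h(\omega_s)$ is absolutely continuous with derivative $\Lambda(\omega_s)$, where
$$\Lambda=\one_{K^c}\Big(\kappa h-g-\sum_jb_j\psi^j\Big).$$
At a birth of group $j$ with lifetime $r$ it jumps by $v_r^j(\omega_{s-})$. At a death of group $j$ it jumps by $-v_0^j(\omega_s)$.
\end{itemize}
The last statement says that a death, whose time is known in advance, changes $h$ only if it occurs from a state of $K$.

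\begin{lemma}\label{l3}
If $f:E\to\R$ vanishes on $K$, then
\begin{equation}\label{flux}
\sum_i\langle\nabla_if,\psi^i\rangle_i+\kappa\langle f,h\rangle=\langle f,g\rangle.
\end{equation}
Moreover,
\begin{equation}\label{energy}
\frac12\sum_i\int\|v^i_r\|_i^2F_i(dr)+\kappa\|h\|^2\leq\sum_i\langle\nabla_i\tilde h,\psi^i\rangle_i+\kappa\langle\tilde h,h\rangle+\langle g,h-\tilde h\rangle.
\end{equation}
\end{lemma}

{\it Proof.} In the stationary system the mean rate of change of $fh$ is zero. We compute it by (P) and Lemma \ref{l1}. Since $f(\cdot+e_i)v_0^i=0$, the births and deaths of group $i$ together contribute $\langle f(\cdot+e_i),\psi^i\rangle_i$. The motion between jumps contributes $\langle f,\kappa h-g\rangle-\sum_i\langle f,\psi^i\rangle_i$. This gives (\ref{flux}).

The same computation for $u^2$, where $u=h-\tilde h$ vanishes on $K$, gives
$$\sum_i\iint\Big[(u+v^i_r-\nabla_i\tilde h)^2-(u+v_0^i-\nabla_i\tilde h)^2-2uv_r^i\Big]F_i(dr)\,d\nu_i+2\langle u,\kappa h-g\rangle=0.$$
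Where $v_0^i\neq0$ we have $u+v^i_0-\nabla_i\tilde h=0$. So the bracket equals $(v_r^i)^2+(v_0^i)^2-2v_r^i\nabla_i\tilde h$. Dropping $(v_0^i)^2$ yields (\ref{energy}). \QED

Call $r>0$ {\it possible} (for group $i$) if $\P(S_i\geq r)>0$. Almost every $r$ is possible, under both $F_i$ and $G_i$.

\begin{lemma}\label{l4}
For all $t,r>0$,
\begin{equation}\label{coc}
|v^i_{t+r}-v^i_t|\leq P_t^i|v_r^i|.
\end{equation}
For fixed possible $r_0$ and all $r\leq r_0$,
\begin{equation}\label{crude}
\|v_r^i\|_i^2\leq\E^i_*\sup_{0\leq s<r}|v^i_{r-s}(\omega_s)|^2\leq CN^4\sigma^2.
\end{equation}
\end{lemma}

{\it Proof.} Start the original system from $\omega^{i,t+r}$ and from $\omega^{i,t}$. Up to time $t$ the other sources evolve in both cases as system $i$. The Markov property at time $t$ gives
$$v^i_{t+r}(\omega)-v^i_t(\omega)=e^{-\kappa t}\,\E^i_\omega\big[v^i_r(\omega_t);\ X_s+e_i\notin K\text{ for all }s<t\big],$$
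and (\ref{coc}) follows.

Put $\Upsilon=\Lambda^2+\sum_j\one_{E^j}\int(v_r^j)^2F_j(dr)$. The positive operator $\kappa-\tilde L$ has norm at most $CN$, so $\|g\one_{K^c}\|^2\leq CN\cE_\kappa(\tilde h)$. As $c\leq b_j\leq CN$ on $E^j$, we obtain $\hat\pi(\Upsilon)\leq CN\sigma^2$.

Under $\P^i$ consider the two paths $\omega_s$ and $\omega_s^{i,r-s}$, $0\leq s<r$. The difference of the values of $h$ on them tends to $v_0^i(\omega_r)$ as $s\uparrow r$. Hence the supremum in (\ref{crude}) is at most $|\psi^i(\omega_r)|$ plus the total variations of $h$ along the two paths. The first term has second moment at most $\sigma^2$.

Let $\omega'_s$ be either path. By (P), the variation is $\int|\Lambda(\omega_s')|ds$ plus a sum over births plus a sum over deaths. Write the birth sum as a martingale plus its compensator. Do the same for the death sum in reversed time, using Lemma \ref{l1}. All intensities are at most $CN$, so the second moment of the variation is at most
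$$CN^2\int_0^r\E_*^i\Upsilon(\omega_s')ds.$$
For the first path the integral is $r\nu_i(\Upsilon)\leq CN\hat\pi(\Upsilon)$. For the second, use (\ref{db}) and the bound $G_i(ds)\geq c\,ds$ on $(0,r_0)$. The integral is at most
$$C\iint\Upsilon(\omega^{i,s})G_i(ds)\nu_i(d\omega)\leq CN\hat\pi(\Upsilon).$$
This proves (\ref{crude}). \QED

The factor $N^4$ does no harm, because (\ref{crude}) will only multiply exponentially small numbers.

Call a critical point $z$ {\it free} if $O_z(3\delta)\cap K=\emptyset$. If $z$ is not free, then by admissibility all $v_r^i$ and $\nabla_i\tilde h$ vanish on $O_z(2\delta)$. For a function $f$ on $E$, write $\E_f=\sum_n\pi_N(n)f(n)\E_n$, and define $\E^i_f$ in the same way.

\begin{lemma}\label{l5}
Let $z$ be free, and let $\tau$ be the exit time from $O_z(2\delta)$. Fix $t\geq0$, a possible $r_0$, and $\eta>0$ with $\eta e^{C_0(t+r_0)}<2\delta$. If $f$ is supported in $O_z(\eta)$, $\|f\|^2\leq N$ and $r\leq r_0$, then
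\begin{equation}\label{duh}
\E^i_f[v_r^i(\omega_t);\tau>t]=\int_0^re^{-\kappa s}\,\E_f^i\Big[\sum_j(\psi^j\nabla_ib_j)(\omega_{t+s});\tau>t+s\Big]ds+O(e^{-cN}\sigma).
\end{equation}
Consequently, for every critical point $z$, with $C_1$ independent of $r_0$ and $\eta$,
\begin{equation}\label{small}
\|\one_{O_z(\eta)}\bar v_r^i\|_i\leq(C_1r+Ce^{-cN})\sigma.
\end{equation}
\end{lemma}

{\it Proof.} Work under $\P^i$ up to time $\tau$. By (P), deaths cause no jump of $h(\omega_s^{i,r-s})$ or of $h(\omega_s)$. After compensation of the births, their drifts are $\kappa h-g$ and $\kappa h-g+\sum_j\psi^j\nabla_ib_j$ respectively. The function $g$ is constant on $O_z(3\delta)$. Therefore
$$e^{-\kappa s}v^i_{r-s}(\omega_s)+\int_0^se^{-\kappa u}\sum_j(\psi^j\nabla_ib_j)(\omega_u)du,$$
stopped at $\tau\wedge r$, is a martingale. Its first term vanishes at $s=r$ if $\tau>r$.

Starting this martingale at time $t$ gives (\ref{duh}), with an error coming from the event $\{t<\tau\leq t+r\}$. By the Cauchy--Schwarz inequality, the stationarity of $\nu_i$ and (\ref{crude}), the error is at most
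$$CN^3\sigma\max_{n\in O_z(\eta)}\P^i_n(\tau\leq t+r_0)^{1/2}.$$
This is $O(e^{-cN}\sigma)$ by Lemma \ref{l2}(a).

On $O_z(2\delta)$ each $\nu_j$ is comparable to $N\hat\pi$. Hence for every $w$, $s$ and $j$,
\begin{equation}\label{cs}
\big|\E_f^i[w(\omega_s);\tau>s]\big|+\big|\E_f[w(\omega_s);\tau>s]\big|\leq C\|w\|_j,
\end{equation}
where $C$ depends only on the model and $\delta$. So the integrand in (\ref{duh}) is $O(\sigma)$. Taking $t=0$ and the supremum over $f$ gives (\ref{small}). \QED

\begin{lemma}\label{l6}
We have $\|\bar v^i_r\|_i\leq C(1+r)\sigma$ for all $r>0$. Moreover $\cE_\kappa(\bar h)\leq C\sigma^2$ and $\sigma^2\leq C\cE_\kappa(\tilde h)$.
\end{lemma}

{\it Proof.} Fix a possible $r_0$ and $t_0>0$ with $F_i([t_0,r_0])>0$. By the definition of $\sigma$, some $\ell\in[t_0,r_0]$ has $\|v_\ell^i\|_i\leq C\sigma$. Fix $\eta$ with $\eta e^{C_0r_0}<2\delta$, and let $r\leq r_0$. On the balls $O_z(\eta)$ we use (\ref{small}). Next, comparing both $v^i_r$ and $v^i_\ell$ with $v^i_{r+\ell}$ in (\ref{coc}) gives
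$$|v_r^i|\leq|v_\ell^i|+P^i_r|v_\ell^i|+P_\ell^i|v_r^i|.$$
By Lemma \ref{l2}(b) and (\ref{crude}), $\|\one_{\Omega_\eta}\bar v_r^i\|_i\leq C\sigma+Ce^{-cN}N^2\sigma$. This proves the first bound for $r\leq r_0$.

A general $r$ equals $r'+k\ell$ with $0<r'\leq\ell$. By (\ref{coc}), $\|v^i_r-v^i_{r'}\|_i\leq k\|v_\ell^i\|_i$, and the first bound follows.

By (A), $\E R_i<\infty$. So (\ref{two}) gives $\cE_\kappa(\bar h)\leq C\sigma^2$. By (\ref{weak}),
$$\langle g,h-\tilde h\rangle=\cE_\kappa(\tilde h,\bar h-\tilde h)\leq\cE_\kappa(\tilde h,\bar h).$$
Now (\ref{energy}) yields $\sigma^2\leq C\sigma\,\cE_\kappa(\tilde h)^{1/2}$. \QED

Near a critical point, (\ref{duh}) will lead to the equation in the next lemma. We use the Paley--Wiener theorem \cite[Chapter 2]{GLS} in the following form. Let $k$ be the unit mass at $0$ plus a function in $L^1(0,\infty)$. If its Laplace transform $\hat k$ has no zero in ${\rm Re}\,\zeta\geq0$, then $k$ has a convolution inverse of the same form.

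\begin{lemma}\label{l7}
Let $z$ be a critical point, and let $y:[0,\infty)\to\R^d$ be a bounded measurable solution of
\begin{equation}\label{ren}
y_i(t)=\int_0^\infty\big[y_i-z_i(\sH y)_i\big](t+s)\,G_i(ds),\qquad t\geq0,\ 1\leq i\leq d.
\end{equation}
If $z$ has index zero, then $y=0$. If $z$ is a saddle, then $\det M_z$ has a unique positive zero $\lambda_z$, and $y(t)=e^{-\lambda_zt}y(0)$.
\end{lemma}

{\it Proof.} Let $\hat G_i(\zeta)=\E e^{-\zeta R_i}$ and
$$\Delta(\zeta)=I-\diag(\hat G_i(\zeta))\big(I-\diag(z_i)\sH\big).$$
We locate the zeros of $\det\Delta$ in ${\rm Re}\,\zeta\geq0$.

Let $\zeta=\alpha+{\rm i}\xi$ with $\alpha\geq0$ and $\xi>0$. The non-increasing function $\mu_ie^{-\alpha s}\P(S_i>s)$ is the tail of a finite measure $m_i$. Thus
$$\hat G_i(\zeta)=\xi^{-1}\int\big[\sin\xi s-{\rm i}(1-\cos\xi s)\big]m_i(ds).$$
So either $\hat G_i(\zeta)=0$ or ${\rm Im}(1/\hat G_i(\zeta))>0$. Suppose that $\Delta(\zeta)w=0$. In the first case $w_i=0$. In the second, $(\sH w)_i+z_i^{-1}(1/\hat G_i(\zeta)-1)w_i=0$. Multiply by the conjugate of $w_i$, sum over $i$ and take imaginary parts. This gives $w=0$. By conjugation, all zeros are real.

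For real $\zeta\geq0$ we have $\Delta(\zeta)=\diag(z_i\hat G_i(\zeta))M_z(\zeta)$. Here $M_z(0)=\sH$, the derivative $M_z'$ is positive definite, and $M_z(\zeta)$ is positive definite for large $\zeta$. So $\det\Delta$ has no zero for index zero. For index one it has exactly one zero $\lambda=\lambda_z$, which is positive and simple.

Write $(k\star y)(t)=\int y(t+s)k(ds)$. We have $\det\Delta=\hat k$, where $k$ is the unit mass at $0$ plus some $k_1\in L^1$. Applying the adjugate of $\Delta$ to (\ref{ren}) gives $k\star y=0$. For index zero, the Paley--Wiener theorem gives $y=0$.

For index one, $\hat k(\zeta)/(\zeta-\lambda)$ is the transform of the integrable function $-\int_s^\infty e^{\lambda(s-u)}k_1(u)du$. So the theorem applies to $\hat k(\zeta)(\zeta+1)/(\zeta-\lambda)$. Hence the measure with transform $(\zeta-\lambda)/(\zeta+1)$ annihilates $y$, that is,
$$y(t)=(1+\lambda)\int_0^\infty e^{-s}y(t+s)ds.$$
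Differentiating gives $y'=-\lambda y$. \QED

The main step is the following version of Ohm's law.

\begin{lemma}\label{l8}
Fix $\eta_0>0$. Let $\Omega^*$ be obtained from $E$ by removing $O_z(\eta_0)$ for all critical points $z$ of index at least two. Then, uniformly in the data,
$$\|\one_{\Omega^*}(\bar\psi^i-\theta_i\nabla_i\bar h)\|_i=o(\sigma).$$
\end{lemma}

{\it Proof.} Take any sequence of data with $N\to\infty$. The case $\sigma=0$ is trivial by Lemma \ref{l6}. Multiplying $g$ and $\varphi$ by a constant, we may assume that $\sigma=1$.

First, fix $\eta>0$. For fixed possible $r<r'$, the bounds (\ref{coc}), (\ref{crude}) and Lemma \ref{l2}(b) give
\begin{equation}\label{flat}
\|\one_{\Omega_\eta}(\bar v^i_{r'}-\bar v_r^i)\|_i\leq Ce^{-cN}\|v^i_{r'-r}\|_i\to0.
\end{equation}
By (\ref{two}), Lemma \ref{l6} and dominated convergence, $\|\one_{\Omega_\eta}(\bar\psi^i-\nabla_i\bar h)\|_i\to0$.

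The factor $\theta_i$ differs from $1$ only on balls $O_z(\delta)$. For all small $r$, (\ref{small}) applies with radius $\delta$. Together with (\ref{flat}) it gives $\limsup\|\one_{\Omega_\eta\cap O_z(\delta)}\bar v_{r'}^i\|_i\leq C_1r$. Let $r\downarrow0$ and use dominated convergence again. On $\Omega_\eta\cap O_z(\delta)$, both $\bar\psi^i$ and $\nabla_i\bar h$ then tend to zero in norm.

So the required convergence holds on $\Omega_\eta$ for every fixed $\eta$. It therefore holds on $\Omega_{\eta_N}$ for some $\eta_N\to0$.

Second, let $z$ be free and of index at most one. Let $f=f_N$ be supported in $O_z(\eta_N)$, with $\|f\|^2\leq N$. By duality it remains to prove
\begin{equation}\label{goal}
\langle f,\bar\psi^i-\theta_i\nabla_i\bar h\rangle\to0.
\end{equation}
By (\ref{cs}), the functions $u_j^N(t)=\E_f[\psi^j(\omega_t);\tau>t]$ are uniformly bounded. From any subsequence we extract one along which they converge weakly-$*$ in $L^\infty(0,\infty)$, to limits $u_j$.

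Up to time $t\wedge\tau$, the likelihood ratio of $\P^i_n$ with respect to $\P_n$ has mean one. Its second moment is at most
$$\exp\Big\{t\max_{O_z(2\delta)}\sum_j(\nabla_ib_j)^2/b_j\Big\}\leq e^{Ct/N}.$$
By Lemma \ref{l2}(a), $\nabla_ib_j(X_t)\to\partial_i\beta_j(z)$ in $L^2(\P^i_n)$, uniformly over $n\in O_z(\eta_N)$. The Cauchy--Schwarz inequality, used as in (\ref{cs}), therefore gives for each $t$
\begin{align*}
\E_f^i[\psi^j(\omega_t);\tau>t]&=u_j^N(t)+o(1),\\
\E_f^i[(\psi^j\nabla_ib_j)(\omega_t);\tau>t]&=\partial_i\beta_j(z)u_j^N(t)+o(1).
\end{align*}
Put $y_j=a_ju_j$ and $w_i=\sum_j\partial_i\beta_j(z)u_j$. By (\ref{jac}), $w_i=y_i/z_i-(\sH y)_i$. Since $\kappa\to0$, (\ref{duh}) gives, for every $t\geq0$ and possible $r$,
\begin{equation}\label{lim}
\E_f^i[v_r^i(\omega_t);\tau>t]\to\int_0^rw_i(t+s)ds.
\end{equation}
By (\ref{cs}) the left side is bounded in $L^2(F_i(dr))$, so we may integrate against $F_i$. Thus for every $t$,
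$$u_i^N(t)\to\mu_i^{-1}\int w_i(t+s)G_i(ds).$$
After a change on a null set, $y$ solves (\ref{ren}).

For index zero, Lemma \ref{l7} gives $w=0$, so $\langle f,\bar v_r^i\rangle\to0$. For a saddle, Lemma \ref{l7} and (\ref{lim}) with $t=0$ give
$$\langle f,\bar v_r^i\rangle\to w_i(0)\,\frac{1-e^{-\lambda_zr}}{\lambda_z}.$$
By (\ref{1.2}), the integral of this limit against $F_i-\theta_i^zG_i$ is zero. In both cases (\ref{goal}) follows from (\ref{two}), Lemma \ref{l6} and dominated convergence. \QED

The remaining critical points carry a negligible part of the energy of $\tilde h$. This is a discrete form of Witten's localization of one-forms at critical points of index one \cite{W}.

\begin{lemma}\label{l9}
If $z$ has index at least two, there is $\eta>0$ such that
$$\sum_i\|\one_{O_z(\eta)}\nabla_i\tilde h\|_i^2\leq CN^{-1}\cE_\kappa(\tilde h).$$
\end{lemma}

{\it Proof.} We may assume that $z$ is free. Put $f_i=\nabla_i\tilde h$. Let $L^i$ generate the chain on $E^i$ with birth rates $b_j(n+e_i)$ and death rates $\mu_jn_j$. It is reversible for $\pi_Nb_i$. Applying $\nabla_i$ to $(\kappa-\tilde L)\tilde h=g$ gives
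$$(\kappa-L^i)f_i=\sum_j(\nabla_ib_j)f_j-\mu_if_i\qquad\text{on }O_z(\delta).$$
Let $\gamma_1\leq\cdots\leq\gamma_d$ be the eigenvalues of $(\sqrt{a_i}\,\sH_{ij}\sqrt{a_j})$, so that $\gamma_2<0$. Let $\chi$ equal $1$ on $O_z(\eta)$, vanish outside $O_z(2\eta)$, and satisfy $|\nabla_j\chi|\leq1/(\eta N)$. Pair the equation with $\chi^2f_i$ in $L^2(\nu_i)$ and sum over $i$. By (\ref{jac}),
\begin{equation}\label{up}
\sum_i\langle\chi f_i,-L^i(\chi f_i)\rangle_i\leq\big(|\gamma_1|+O(\eta+N^{-1})\big)\sum_i\|\chi f_i\|_i^2+\frac{C}{\eta^2N}\sum_i\|f_i\|_i^2.
\end{equation}
The last term bounds $\langle\chi f_i,-L^i(\chi f_i)\rangle_i-\langle\chi^2f_i,-L^if_i\rangle_i$. This difference is the sum over edges $\{n,n'\}$ of the conductance times $(\chi(n)-\chi(n'))^2f_i(n)f_i(n')$.

Let $\xi$ be the coordinates of the vector $((x_j-z_j)/\sqrt{a_j})_j$ in an orthonormal eigenbasis. Choose $t_k\in(0,1)$ with $\gamma:=-\sum_kt_k\gamma_k>|\gamma_1|$, by taking $t_1,t_2$ near $1$ and the others near $0$. Put $p(x)=\frac12\sum_kt_k\gamma_k\xi_k^2$ and $\phi(n)=e^{Np(n/N)}$. Taylor expansion at $x=n/N$ gives, up to $O(N|\xi|^3+|\xi|+N^{-1})$,
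$$-\frac{L^i\phi}{\phi}=\sum_ja_j\big[N\partial_jp\,(\partial_jV-\partial_jp)-\partial_j^2p\big]=\gamma+N\sum_kt_k(1-t_k)\gamma_k^2\xi_k^2.$$
For small $\eta$, this shows that $-L^i\phi/\phi\geq\gamma-O(\eta+N^{-1})$ on $O_z(2\eta)$. Reversibility gives $\langle u,-L^iu\rangle_i\geq\langle u^2,-L^i\phi/\phi\rangle_i$ for all $u$. Take $u=\chi f_i$ and compare with (\ref{up}). The lemma follows for small $\eta$. \QED

{\it Proof of Theorem \ref{th2}.} Use Lemma \ref{l8} on $\Omega^*$, and Lemma \ref{l9} on its complement. With the bounds of Lemma \ref{l6}, we obtain
\begin{equation}\label{main}
\sum_i\langle\nabla_i\tilde h,\psi^i\rangle_i+\kappa\langle\tilde h,h\rangle=\cE_\kappa(\tilde h,\bar h)+o(\cE_\kappa(\tilde h)).
\end{equation}

(i) By the Markov property, $\capa(A,B)$ is the stationary rate of the jumps out of $A$, each weighted by the value of $h$ after the jump. A birth of group $i$ out of $A$ has mean weight $\psi^i(\omega_{s-})$. A death of group $i$ out of $A$ has weight $h(\omega_s)=-\psi^i(\omega_s)$. So Lemma \ref{l1} gives
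$$\capa(A,B)=\sum_i\langle\nabla_i\one_{A^c},\psi^i\rangle_i=\sum_i\langle\nabla_i\tilde h,\psi^i\rangle_i,$$
where the second equality is (\ref{flux}) with $f=\tilde h-\one_{A^c}$. By (\ref{weak}), $\cE_0(\tilde h,\bar h)=\cE_0(\tilde h)=\widetilde{\capa}(A,B)$. Now (\ref{main}) proves (i).

(ii) By (\ref{flux}) and (\ref{weak}), the left side of (\ref{main}) equals $\langle g,\tilde h\rangle=\cE_\kappa(\tilde h)$. By (\ref{weak}), $\cE_\kappa(\tilde h,\bar h)=\langle g,h\rangle$. Hence $\langle g,h\rangle=(1+o(1))\langle g,\tilde h\rangle$, as claimed. For the mean hitting times, take $g=1$ and let $\kappa\downarrow0$ with $N$ fixed. \QED

{\it Proof of Theorem \ref{th1}.} The sets $A=\{0\}$ and $B=\{n:|n|\geq k\}$ are admissible. For both processes, busy periods begin at rate $\pi_N(0)\sum_ib_i(0)$. The capacity is this rate times the probability that the height is at least $k$. So Theorem \ref{th2}(i) applies. For $d=1$, the edge $\{n,n+1\}$ has conductance $\theta_1(n)\pi_N(n)b_1(n)$ for $\tilde X$. Adding the resistances and using (\ref{db}) gives (\ref{1.3}). \QED

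{\it Proof of Theorem \ref{th3}.} Take $\varepsilon$ so small that the closed $\varepsilon$-neighborhood of $W$ contains no critical point outside $\overline W$, and $x_0$ is the only minimizer of $V$ on it. Let $B=\{n:{\rm dist}(n/N,W)\geq\varepsilon\}$, and take $\delta$ so small that $B$ is admissible. Write $[\,\cdot\,]$ for coordinatewise integer parts, and put
$$n_0=[Nx_0],\qquad m=\pi_N(E\setminus B),\qquad\Gamma=\widetilde{\capa}(\{n_0\},B).$$

First, we compute $\Gamma$ by the Dirichlet and Thomson principles, in the manner of \cite{BEGK,BH}. We claim that
\begin{equation}\label{Gam}
\Gamma\sim\sum_{z\in Z}\frac{\lambda_z}{2\pi}\,\pi_N([Nz])\,I_z,\qquad I_z=\frac{(2\pi N)^{d/2}}{|\det V''(z)|^{1/2}}.
\end{equation}
For $z\in Z$, take $y\neq0$ with $M_z(\lambda_z)y=0$, and put $A_i=\theta^z_ia_i$. Since $\lambda\E e^{-\lambda R_i}=\mu_i(1-\E e^{-\lambda S_i})$, we have $A_i(\sH y)_i=-\lambda_zy_i$. Normalize $y$ by $y\cdot\sH y=-1$. Then
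\begin{equation}\label{alg}
\sum_iA_i(\sH y)_i^2=\lambda_z,\qquad\sum_iy_i^2/A_i=1/\lambda_z.
\end{equation}
For $n\in\R^d$ write $(n-Nz)/\sqrt N=sy+\xi$ with $\xi\cdot\sH y=0$. The form $q^2=\xi\cdot\sH\xi$ is positive definite on this hyperplane, and $\int e^{-(s^2+q^2)/2}dn=I_z$. Choose the sign of $y$ so that, near $z$, the set $W$ lies in $\{s<0\}$. For $|s|,q\leq3\log N$, the edge $\{n,n+e_i\}$ has conductance
\begin{equation}\label{cond}
(1+o(1))\,NA_i\,\pi_N([Nz])\,e^{(s^2-q^2)/2}.
\end{equation}

Near any non-critical point of the cube, $V$ decreases strictly along an open cone of directions. On the boundary of the cube these point inwards. Hence $\overline W$ meets the closure of $\{V\leq V^*\}\setminus\overline W$ only in $Z$. We can therefore choose a set $W^+\supset W$, within distance $\varepsilon/2$ of $W$, which agrees with $\{s<0\}$ near each $z\in Z$ and has $V>V^*$ on the rest of its relative boundary.

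As a test function take $\one_{W^+}(n/N)$, but replace it in each box $\{|s|\leq\log N,\ q\leq2\log N\}$ by
$$\int_s^{\log N}e^{-t^2/2}dt\Big/\int_{-\log N}^{\log N}e^{-t^2/2}dt.$$
We have $\nabla_is=-(\sH y)_i/\sqrt N$. By (\ref{alg}) and (\ref{cond}), each box contributes asymptotically the corresponding term of (\ref{Gam}) to the energy. The function is continuous across the ends of the boxes. On all other edges where it changes, $N(V-V^*)\geq\log^2N$, so these edges are negligible. This proves the upper bound.

For the lower bound, take the vector field $ye^{-q^2/2}$ in the tube $\{|s|\leq2\log N,\ q\leq\log N\}$, and zero outside. Its fluxes through the faces of the unit cubes centered at lattice points form a flow on $E$. This flow is divergence free except at the two ends of the tube. Its strength is $(1+o(1))I_z/\sqrt{2\pi N}$. By (\ref{alg}) and (\ref{cond}), its energy is at most $(1+o(1))I_z/(N\lambda_z\pi_N([Nz]))$.

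At both ends $N(V-V^*)\leq-\log^2N$. One end lies in $W$. The other lies in a different component, which contains a local minimum at distance more than $\varepsilon$ from $W$. So we can continue the flow to $n_0$ and to $B$ along lattice paths on which $N(V-V^*)\leq-\frac12\log^2N$. These paths add negligible energy. The squared strength divided by the energy is then asymptotically at least the term for $z$ in (\ref{Gam}). Different tubes are disjoint, so an optimal linear combination of the flows proves (\ref{Gam}).

By Stirling's formula and Laplace's method, $\Gamma/m$ is asymptotic to the right side of (\ref{1.4}).

Second, every point $x$ of the cube can be joined to a local minimum by a path on which $V\leq V(x)+1/N$. If $x\in W$, the path can be kept in $W$. Hence every $n\notin B$ is joined to $n_0$ or to $B$ by a self-avoiding lattice path on which $V\leq V(n/N)+o(1)$, uniformly in $n$. Let $D_0$ be the set of points joined to $n_0$. It contains all $n$ with $n/N\in W$, so $\pi_N(D_0)\sim m$. For $u$ vanishing on $B$, the Cauchy--Schwarz inequality along the paths gives
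\begin{equation}\label{path}
\pi_N(n)\big(u(n)-u(n_0)\one_{D_0}(n)\big)^2\leq e^{o(N)}\cE_0(u).
\end{equation}
Also $\Gamma u(n_0)^2\leq\cE_0(u)$. Both $\Gamma/m$ and $\Gamma/\pi_N(n_N)$ are exponentially small. So if $\cE_0(u)\leq C\Gamma$, then (\ref{path}) gives
\begin{equation}\label{const}
\langle1,u\rangle=m(u(n_0)+o(1)),\quad\|u\|^2=m(u(n_0)^2+o(1)),\quad u(n_N)=u(n_0)+o(1).
\end{equation}

Finally, fix $\alpha\geq0$, and take $g=1$ and $\kappa=\alpha\Gamma/m$ in case (ii). By (\ref{weak}), $\langle1,\tilde h\rangle=\cE_\kappa(\tilde h)$ is the supremum of $\langle1,u\rangle^2/\cE_\kappa(u)$ over non-zero $u$ vanishing on $B$. Normalize $\cE_0(u)=\Gamma$. Then $|u(n_0)|\leq1$, with equality for the equilibrium potential. By (\ref{const}) the quotient is
$$\frac{m^2}{\Gamma}\Big(\frac{u(n_0)^2}{1+\alpha u(n_0)^2}+o(1)\Big).$$
Thus $\langle1,\tilde h\rangle\sim m^2/((1+\alpha)\Gamma)$. Theorem \ref{th2}(ii) and Lemma \ref{l6} now give
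$$\langle1,\bar h\rangle\sim\frac{m^2}{(1+\alpha)\Gamma},\qquad\cE_0(\bar h)\leq\frac{Cm^2}{\Gamma}.$$
For $\alpha=0$ these follow by letting $\kappa\downarrow0$ with $N$ fixed. Applying (\ref{const}) to $u=\Gamma\bar h/m$, we conclude that
$$\frac\Gamma m\,\E_{n_N}\int_0^{T_N}e^{-\alpha\Gamma t/m}dt\to\frac1{1+\alpha}.$$
For $\alpha=0$ this is (\ref{1.4}). For $\alpha>0$ it says that $\E_{n_N}e^{-\alpha\Gamma T_N/m}\to1/(1+\alpha)$, which is the exponential limit. \QED

\end{document}
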